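# Nearly Optimal Affine Control of Multiclass Queueing Networks in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the scheduling of an open multiclass queueing network with Poisson arrivals, exponential services, Markovian routing and linear holding costs. Service is preemptive and effort is divisible. Let $N$ be at least a fixed absolute constant, and let it bound the numbers of classes and servers, the expected number of remaining services of a customer, and the ratios among the throughputs and among the holding costs. Suppose the relative spare capacity of the busiest server is positive and at most $N^{-42}$. We show that an affine feedback rule, with occasional restarts, has an average cost within a factor $O(\log^2N)$ of the optimum over all policies. The rule is computed in polynomial time from a second-order cone program. The factor does not depend on the load, and there may be any number of bottlenecks. We also give a comparable structural result for heavily congested networks whose servers have convex increasing costs of speed.

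**Key Words:** Multiclass queueing network, controlled random walk, heavy traffic, approximation algorithm, linear feedback.

## 1. Introduction

Consider an open network of exponential servers that is visited by $n$ classes of customers. At each instant a controller decides how the servers divide their effort among the classes, and each customer present incurs a holding cost. The aim is to minimize the long-run average cost.

For a single queue with adjustable rates, Serfozo (1981) found conditions under which the optimal rates are monotone in the queue length, and he computed them by a finite linear program. He noted that the computation rests on the geometric tail of the limiting distribution, and so is unavailable for most controlled chains. In a network the queue lengths form a controlled random walk in $n$ dimensions, and the same two questions arise. Is there one simple form of policy that is always good? Can it be computed without enumerating the states?

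We answer both questions in heavy traffic, up to a squared logarithm. The policy serves at the rates

$$\mu=\lambda+A(Q-m).$$

Here $Q$ is the vector of queue lengths, $\lambda$ the vector of throughputs, $m$ a vector of safety stocks, and $A$ a single matrix. The policy is restarted, with the help of dummy customers, when $Q-m$ leaves a certain polytope.

Section 3 contains the main result. Let $N$ be the size parameter defined in Section 2, and suppose the busiest server has relative spare capacity at most $N^{-42}$. Then such a policy can be computed in polynomial time, and its cost is at most $O(\log^2N)$ times the optimum. For a fixed network, this bound persists as the load tends to one. When $N$ is polynomial in $n$, the factor is $O(\log^2n)$.

The proof has two parts. In Section 4 we regress the trajectory of an arbitrary policy on the noise that drives it. This turns the policy into a linear system, and its *mean* queue lengths into bounds on *standard deviations*, at the loss of one logarithm. In Section 5 we turn a linear system into a feasible policy, at the loss of another. Section 6 treats convex service costs, which are the network counterpart of the costs in Serfozo's model.

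Monotone optimal policies for certain networks were obtained in [23]. Exact optimization is EXP-complete for a class of closed networks [15]. The programs in [5] and [12] give lower bounds on the optimal cost, but not policies that match them. The Brownian approach of [8] has led to asymptotically optimal policies under complete resource pooling, where the workload is one-dimensional [4], [19]. With many bottlenecks there are guarantees for special systems such as switches [14], [18], and there are numerical methods [2], [3]. The competitive ratios in [10] and [22] concern delay plus energy for servers of variable speed, rather than congestion at fixed capacities. We know of no earlier polynomial-time policy for general multiclass networks whose heavy-traffic guarantee is polylogarithmic in the size parameters.

Several of our tools come from elsewhere. Linear production rules appear in [6], convex optimization over impulse responses in [1], and safety stocks in [13]. Dummy customers are a standard device. The estimate (4.3) is a martingale form of the level-one inequality [20], and our use of it resembles the use of the Gaussian projection in Banach space theory [16].

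## 2. Preliminaries

Customers of class $k\in\{1,\dots,n\}$ arrive from outside in independent Poisson streams of rates $\gamma_k$. After a service, a class $i$ customer becomes class $j$ with probability $P_{ij}$, and leaves with the remaining probability $P_{i0}$. Every customer eventually leaves. Put $R=I-P^T$. The throughputs $\lambda=R^{-1}\gamma$ are assumed to be positive.

The network starts empty. A *policy* selects service rates $\mu_k(t)\ge0$, with $\mu_k=0$ when class $k$ is empty. It may be randomized and may use the entire past.

There are $d$ servers. Server $s$ must run at speed $C_s\mu$, where $C_s$ is a nonnegative row vector, scaled so that $C_s\lambda=1$. Given spare capacities $\varepsilon_s>0$, a policy is *feasible* if

$$C_s\mu(t)\le1+\varepsilon_s\qquad\text{for all }s\text{ and }t.$$

Thus server $s$ has utilization $1/(1+\varepsilon_s)$. In the usual multiclass network each class uses one server, and $C_{sk}$ is its mean service time divided by that utilization. We also allow a class to use several servers at once.

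For holding costs $h_k>0$, the average cost of a policy is

$$\limsup_{t\to\infty}t^{-1}\int_0^tE\,[h\cdot Q(u)]\,du .$$

Let $V^*$ be its infimum over feasible policies.

Choose the units of time and cost so that $\max\lambda_k=\max h_k=1$. The *size parameter* $N$ is any integer such that

(i) $n\le N$ and $d\le N$;

(ii) $\lambda_k\ge1/N$ and $h_k\ge1/N$ for each $k$;

(iii) a customer of any class has at most $N$ services remaining, in expectation.

We also require $N\ge N_0$, a sufficiently large absolute constant. Scaling all the arrival rates, which changes the load, does not affect $N$. We write $L=\log N$, and $|\cdot|$ for the $\ell_1$ norm. The letter $K$ denotes absolute constants that may change from line to line. The constant $N_0$ is chosen after them.

Under any policy,

$$M(t)=Q(t)-Q(0)+R\int_0^t(\mu(u)-\lambda)\,du \tag{2.1}$$

is a martingale. For a row vector $w$, with $w_0=0$, the predictable quadratic variation $\langle wM\rangle$ grows at the rate

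$$\sum_j\gamma_jw_j^2+\sum_i\mu_i\sum_{j=0}^nP_{ij}(w_j-w_i)^2. \tag{2.2}$$

We denote the value of (2.2) at $\mu=\lambda$ by $\|w\|^2=w\Gamma w^T$, with $\Gamma$ symmetric. The unit row vectors $e_k$ satisfy $\|e_k\|^2\le2$.

We shall use two known inequalities.

**Exponential Inequality** ([21]). If $Y$ is a martingale starting at zero, with jumps of size at most $a$ and $\langle Y\rangle\le v$, then

$$P(\sup_t|Y(t)|\ge x)\le2\exp\{-x^2/(2v+2ax)\}.$$

**Kingman's Bound** ([11]). In a stable GI/G/1 queue with interarrival time $T$ and service time $S$, the mean waiting time is at most $(\operatorname{Var}T+\operatorname{Var}S)/(2ET-2ES)$.

We next define the linear systems with which policies will be compared. For $0<\varepsilon\le N^{-42}$, put

$$b=\varepsilon^{-1}N^{-7},\qquad\tau=b^2,\qquad p=\lceil21\log_2N\rceil. \tag{2.3}$$

A *response* is a continuous $n\times n$ matrix function $F$ on $[0,\infty)$ that is linear between the knots $0,\tau,2\tau,4\tau,\dots,2^p\tau$, with $F(0)=I$ and $F(t)=0$ for $t\ge2^p\tau$. Think of $F(t)$ as the part of a disturbance that remains in the queues after time $t$. The extra service that removes it is $G=-R^{-1}F'$. Define

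$$x_k(F)=\Big(\int_0^\infty\|e_kF\|^2dt\Big)^{1/2},\qquad y_s(F)=\Big(\int_0^\infty\|C_sG\|^2dt\Big)^{1/2}.$$

In the linear system, these are the standard deviations of queue $k$ and of the speed of server $s$.

**Proposition 2.1.** (a) For every row vector $w$, $\max_k|w_k|\le N^{3/2}\|w\|$. Hence $\Gamma$ is positive definite, and the jumps of $wM$ are at most $N^2\|w\|$.

(b) For a response $F$ and any knot $t$,

$$\|wF(t)\|^2\le4\tau^{-1}\int\|wF\|^2,\qquad\int\|wF'\|^2\le12\tau^{-2}\int\|wF\|^2 .$$

(c) The entries of $R^{-1}$ lie in $[0,N]$, and those of $C_sR^{-1}$ lie in $[0,N^2]$. Every response satisfies $y_s(F)\,|x(F)|\ge1/(2N^4)$ for each $s$.

**Proof.** (a) Regard $w$ as a function on the classes. By Jensen's inequality, $(w-Pw)_i^2\le\|w\|^2/\lambda_i\le N\|w\|^2$. Now use $w=\sum_{l\ge0}P^l(w-Pw)$ and (iii).

(b) For a linear function with end values $u$ and $v$, the mean of the squared norm is $\|u+v\|^2/4+\|u-v\|^2/12$. This is at least $\|u\|^2/4$ and at least $\|u-v\|^2/12$. Each piece of $F$ has length at least $\tau$.

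(c) The columns of $R^{-1}$ are nonnegative and sum to at most $N$, and $C_{sk}\le1/\lambda_k\le N$. This gives the first assertion. Let $w=C_sR^{-1}$. Then $\max w_k\ge\max_kC_{sk}\ge1/N$, and

$$\|w\|^2=-\int\frac{d}{dt}\|wF\|^2\,dt\le2(\max_kw_k)\,|x(F)|\,y_s(F).$$

The last assertion follows from this and (a). ∎

## 3. Affine Policies for Networks with Fixed Capacities

An *affine policy* is specified by a matrix $A$, a positive integer vector $m$, a polytope $\mathcal D$ containing the origin, and a reserve $\varepsilon>0$. The controller keeps its customers in a main pool and an overflow pool. It may create dummy customers, which it treats like real ones by simulating their services and routing. The policy operates in cycles, as follows.

(a) A cycle begins with $m_k$ dummies of each class $k$ in the main pool. New arrivals join this pool.

(b) Let $\hat Q$ be the population vector of the main pool. While $\hat Q-m\in\mathcal D$, the pool is served at the rates $\lambda+A(\hat Q-m)$.

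(c) When $\hat Q-m$ leaves $\mathcal D$, the pool is filled with dummies up to the level $2m$ and is moved as a batch to the overflow pool. A new cycle begins.

(d) Meanwhile the batches in the overflow pool are served in order. One customer at a time is served until it leaves the network, at rate $\varepsilon\lambda_k/2$ while its class is $k$.

Our choice of $\mathcal D$ will make these steps possible. The *nominal speed* of a server includes the effort assigned to dummies. The actual speed is no greater.

Let $\varepsilon=\min_s\varepsilon_s$, and consider the program

$$Z=\min\Big\{\sum_kh_kx_k(F):\ F\text{ is a response and }y_s(F)\le\varepsilon_s\text{ for all }s\Big\}. \tag{3.1}$$

Each $x_k$ and $y_s$ is the Euclidean norm of an affine function of the values of $F$ at the knots. So (3.1) is a second-order cone program in $O(n^2\log N)$ variables.

**Theorem 3.1.** Suppose $\varepsilon\le N^{-42}$.

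(a) The optimal average cost satisfies

$$Z/(K\log N)\le V^*\le K(\log N)\,Z .$$

(b) There is a feasible affine policy whose average cost is at most $K(\log N)^2V^*$. For rational data, it can be computed in time polynomial in $\log N$ and the length of the input.

The proof is based on the next two results, which are proved in Sections 4 and 5. In them $\varepsilon$ is any number in $(0,N^{-42}]$, and $b$ and the responses are defined from it by (2.3).

Call a pair of vectors $(q,\eta)$ *attainable* if there are a policy and a sequence $t\to\infty$ along which, for all $k$ and $s$,

$$\limsup\frac1t\int_0^tEQ_k\,du\le q_k,\qquad\limsup\frac1t\int_0^tE(C_s\mu-1)^+du\le\eta_s .$$

**Proposition 3.2.** Suppose $(q,\eta)$ is attainable, with $q_k\le N^3/\varepsilon$ and $\eta_s\ge\varepsilon$ for all $k$ and $s$. Then there is a response $F$ such that

$$x_k(F)\le KL(q_k+b)\quad\text{and}\quad y_s(F)\le\eta_s\qquad\text{for all }k,s.$$

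**Proposition 3.3.** Suppose $F$ is a response with $x_k(F)\le N^4/\varepsilon$ and $y_s(F)\le2\eta_s$, where $\eta_s\ge\varepsilon$, for all $k$ and $s$. Let $\varepsilon^2\le\theta\le1$. Then there is an affine policy, given explicitly in terms of $F$, with the following properties.

(a) The nominal speed of server $s$ always lies in $[1-\eta_s,1+\eta_s]$, and its long-run mean is at most $1+\theta\varepsilon$.

(b) The long-run mean of $Q_k$ is at most $K\log(N/\theta)\,(x_k(F)+b)$.

Note that the hypotheses of Proposition 3.2, together with Proposition 2.1(c), imply

$$\eta_s(|q|+Nb)\ge1/(KLN^4)\ge3N^{-5}\qquad\text{for each }s. \tag{3.2}$$

**Proof of Theorem 3.1.** It is feasible to serve each nonempty class $k$ at the rate $(1+\varepsilon)\lambda_k$. The result is a Jackson network [9] in which each mean queue length is $1/\varepsilon$. Thus $V^*\le N/\varepsilon$.

Take any feasible policy with average cost $V\le N/\varepsilon$. Along some sequence of times its average queue lengths converge to a vector $q$ with $h\cdot q\le V$. Then $q_k\le N^2/\varepsilon$, and $(q,(\varepsilon_s))$ is attainable. Proposition 3.2 gives $Z\le KL(V+Nb)$.

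Apply (3.2) to a server with $\varepsilon_s=\varepsilon$. Since $\varepsilon Nb=N^{-6}$, we get $|q|\ge N^2b$, and hence $V\ge Nb$. Taking the infimum over policies yields $Z\le KLV^*$.

Now let $F$ be any response such that

$$y_s(F)\le2\varepsilon_s\text{ for all }s,\qquad h\cdot x(F)\le2Z. \tag{3.3}$$

Then $x_k(F)\le2NZ\le N^4/\varepsilon$. Proposition 2.1(c) gives $h\cdot x(F)\ge1/(4N^5\varepsilon)\ge Nb$. So Proposition 3.3, with $\theta=1$, yields a feasible affine policy whose cost is at most

$$KL\,(h\cdot x(F)+Nb)\le KLZ.$$

This proves (a) and the cost bound in (b).

It remains to find an $F$ satisfying (3.3). By Proposition 2.1(a) and (b), the entries of an optimal response are at most $N^{13}$ in absolute value. The convex functions $\varepsilon x_k$ and $y_s/\varepsilon$ have Lipschitz constants $N^{O(1)}$ in these entries, and $\varepsilon Z\ge N^{-6}$. It therefore suffices to solve the scaled program, with absolute error $N^{-O(1)}$ in the objective and constraints, over a ball of radius $N^{O(1)}$. The ellipsoid method [7] does this in polynomial time. The policy is then obtained from (5.1) and (5.4) below. ∎

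**Example 3.4.** For the M/M/1 queue we have $n=d=1$ and $\Gamma=2$. Ignore for a moment the restriction to piecewise linear responses. The calculation in Proposition 2.1(c) shows that $xy\ge1$, and $F(t)=e^{-\varepsilon^2t}$ gives $y=\varepsilon$ and $x=1/\varepsilon$. So the value of the program is exactly the optimal mean queue length. By (5.2) below, the gain $A$ is positive. The rule in step (b) therefore increases with the queue length, as the policies in [17] do.

## 4. Linear Responses from Arbitrary Policies

The difficulty in Proposition 3.2 is that only first moments are given. They do not control the corresponding variances: a server that idles for a fraction $\varepsilon$ of the time has a speed whose standard deviation is of order $\sqrt\varepsilon$, not $\varepsilon$. We show that they do control the part of the trajectory that is linear in the noise.

**Proof of Proposition 3.2.** Put $\hat q_k=q_k+b\le2N^3/\varepsilon$. Let $r$ be the power of two in $[N^{20},2N^{20})$, and let $J=3r$.

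*Step 1. Sampling the trajectory.* Take a policy and a sequence $t\to\infty$ that attain $(q,\eta)$. The population grows only through arrivals, so $E|Q(t-u)|\ge E|Q(t)|-|\gamma|u$. The bound on the time average then forces $E|Q(t)|=o(t)$. By (2.1), the time average of $E\mu$ tends to $\lambda$. Consequently the time average of $E|C_s\mu-1|$ has upper limit at most $2\eta_s$.

Fix a large $t$ in the sequence. Let $t_0$ be uniform on $[0,t-J\tau]$ and independent of the process, and put $Q_j=Q(t_0+j\tau)$ for $0\le j\le J$. Over the $j$-th of the resulting intervals, let $\xi_j$ be the increment of $M$ and let $v_j$ be the integral of $\mu-\lambda$. Then

$$Q_j-Q_{j-1}=\xi_j-Rv_j,\qquad1\le j\le J. \tag{4.1}$$

For $t$ large enough, the preceding limits and (2.2) give

$$EQ_{jk}\le2\hat q_k,\qquad E|C_sv_j|\le3\tau\eta_s,\qquad E\xi_{jk}^2\le4\tau .$$

Solving (4.1) for $v_j$, we also obtain

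$$E|v_{jk}|/(\lambda_k\tau)\le6N^2\tau^{-1}\sum_l\hat q_l\le12N^{20}\varepsilon .$$

Let $\Omega$ be the event that, for all $j$, $k$ and $s$,

$$Q_{jk}\le N^{22}\hat q_k,\qquad|C_sv_j|\le N^{22}\tau\eta_s,\qquad|v_{jk}|\le\lambda_k\tau/2 .$$

By Markov's inequality, $P(\Omega^c)\le35/N+144N^{41}\varepsilon\le K/N$.

*Step 2. Two estimates for linear functions of the noise.* For deterministic row vectors $w_1,\dots,w_J$, write

$$Y=\sum_jw_j\xi_j,\qquad\sigma^2=\tau\sum_j\|w_j\|^2 .$$

This $Y$ is the terminal value of a martingale whose jumps are at most $N^2\sigma/b\le\sigma/N$. By (2.2), its predictable quadratic variation lies in $[\sigma^2/2,3\sigma^2/2]$ on $\Omega$.

Stop the martingale if that variation reaches $2\sigma^2$, and call the resulting terminal value $\tilde Y$. Then $\tilde Y=Y$ on $\Omega$, and $P(\Omega)\sigma^2/2\le E\tilde Y^2\le2\sigma^2$. The Exponential Inequality gives $E\tilde Y^4\le K\sigma^4$. Hence

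$$E[Y^2;\Omega]\ge P(\Omega)\sigma^2/2-K\sigma^2P(\Omega^c)^{1/2}\ge\sigma^2/4. \tag{4.2}$$

Next let $S$ be a random variable such that $E|S|\le3z$, and $|S|\le N^{22}z$ on $\Omega$. By the Exponential Inequality there is a $u\le K\sigma\sqrt L$ with $P(|\tilde Y|>u)\le N^{-44}$. Splitting at this level gives

$$|E[SY;\Omega]|\le3zu+N^{22}z\,(2\sigma^2N^{-44})^{1/2}\le Kz\sigma\sqrt L. \tag{4.3}$$

*Step 3. Regression.* Let $\Pi$ be the orthogonal projection onto the span of the coordinates of $\xi_1,\dots,\xi_J$, for the inner product $E[SS';\Omega]$. By (4.2), each element of this span has unique coefficients $w_j$.

Take $S$ as in Step 2 and $Y=\Pi S$. Then $E[Y^2;\Omega]=E[SY;\Omega]$, so (4.2) and (4.3) imply $\sigma\le Kz\sqrt L$.

Applying $\Pi$ to each coordinate, write

$$\Pi Q_j=\sum_i\Phi_{ji}\xi_i,\qquad\Pi v_j=\sum_i\Psi_{ji}\xi_i,$$

where $\Phi_{ji}$ and $\Psi_{ji}$ are $n\times n$ matrices. The choices $S=Q_{jk}$ and $S=C_sv_j$ give, for each $j$,

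$$\tau\sum_i\|e_k\Phi_{ji}\|^2\le KL\hat q_k^2,\qquad\tau^{-1}\sum_i\|C_s\Psi_{ji}\|^2\le KL\eta_s^2. \tag{4.4}$$

Since $\Pi$ is linear and fixes the noise, (4.1) becomes the exact identity

$$\Phi_{ji}-\Phi_{j-1,i}=\delta_{ji}I-R\Psi_{ji}. \tag{4.5}$$

*Step 4. Removing the dependence on the future.* The matrices $\Phi_{ji}$ need not vanish for $j<i$. We repair this by reflecting about the time of the disturbance and averaging. Put $W_0=I$ and

$$W_l=\frac1r\sum_{i=r+1}^{2r}(\Phi_{i+l,i}-\Phi_{i-l,i}),\qquad1\le l\le r.$$

From (4.5), for $1\le l\le r$,

$$W_l-W_{l-1}=-\frac1r\,R\sum_{i=r+1}^{2r}(\Psi_{i+l,i}+\Psi_{i-l+1,i}).$$

When $l=1$, the identity matrix in (4.5) cancels $W_0$.

In each of these two displays, a given pair of subscripts occurs at most once as $i$ and $l$ vary. Convexity, (4.4) and $\tau\|e_k\|^2\le2b^2$ therefore give

$$\tau\sum_{l=0}^r\|e_kW_l\|^2\le KL\hat q_k^2,\qquad\tau^{-1}\sum_{l=1}^r\|C_sR^{-1}(W_l-W_{l-1})\|^2\le KL\eta_s^2. \tag{4.6}$$

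*Step 5. Passing to the knots.* Define a response $F$ as follows. For $1\le2^i<r$, let $F(2^i\tau)$ be the average of $W_l$ over $2^i\le l<2^{i+1}$. Let $F(0)=I$, and $F(t)=0$ for $t\ge r\tau$. By convexity,

$$x_k(F)^2\le2\tau\sum_{l=0}^r\|e_kW_l\|^2\le KL\hat q_k^2 .$$

Now consider $y_s(F)^2$. The first piece contributes $\tau^{-1}\|C_sR^{-1}(W_1-W_0)\|^2$. On a piece $[2^i\tau,2^{i+1}\tau]$ other than the last, the increment of $F$ is an average of differences $W_{l'}-W_l$ with $2^i\le l<l'<2^{i+2}$. By the Cauchy–Schwarz inequality, this piece contributes at most

$$3\tau^{-1}\sum_{2^i<l<2^{i+2}}\|C_sR^{-1}(W_l-W_{l-1})\|^2 .$$

Each $l$ occurs for at most two values of $i$. By (4.6), all these contributions total at most $KL\eta_s^2$.

For the last piece, (4.6) gives $\|e_kF(r\tau/2)\|^2\le KL\hat q_k^2/(r\tau)$. Since $r\tau\ge N^6/\varepsilon^2$, this piece contributes at most

$$KL\Big(N^2\sum_k\hat q_k\Big)^2(r\tau)^{-2}\le KL\varepsilon^2\le KL\eta_s^2 .$$

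Thus $y_s(F)\le K\sqrt L\,\eta_s$.

Finally, replacing $F(t)$ by $F(t/a^2)$ multiplies each $x_k$ by $a$ and divides each $y_s$ by $a$. Choose $a^2$ to be a power of two, of order $L$, that makes $y_s\le\eta_s$ for all $s$. The new function is still linear between the knots, and $a^2r\le N^{21}\le2^p$. It is the required response. ∎

## 5. Affine Policies from Linear Responses

**Proof of Proposition 3.3.** Write $x_k=x_k(F)$, and put

$$L_\theta=\log(N/\theta),\qquad\beta=\lceil54\sqrt{L_\theta}\,\rceil,\qquad a=4\beta .$$

Since $L_\theta\le3\log(1/\varepsilon)$, we have $\beta\sqrt\varepsilon\le1$.

*Step 1. The gain matrix.* Define

$$\Sigma=a^2\int F\Gamma F^Tdt,\qquad U=\int G\Gamma F^Tdt,\qquad A=U\Sigma^{-1}, \tag{5.1}$$

and let $\sigma(w)=(w\Sigma w^T)^{1/2}$. Proposition 2.1(b) shows that $\|w\|\le2\sigma(w)/b$, so $\Sigma$ is indeed invertible. Integrating the derivative of $F\Gamma F^T$ gives

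$$RA\Sigma+\Sigma(RA)^T=\Gamma. \tag{5.2}$$

For any row vector $z$ and $w=zA$, we have

$$\sigma(w)^2=zUw^T\le\Big(\int\|zG\|^2\Big)^{1/2}\sigma(w)/a .$$

It follows that

$$\sigma(e_k)=ax_k,\qquad\sigma(C_sA)\le2\eta_s/a,\qquad\sigma(e_kA)\le4\varepsilon N^{20}/a. \tag{5.3}$$

The last bound uses $(\int\|e_kG\|^2)^{1/2}\le\sqrt{12}\,N|x|/\tau$, which follows from Proposition 2.1(b) and (c).

*Step 2. The policy.* Let $\mathcal W$ consist of the row vectors $e_k$, $e_kA$ and $C_sA$. There are at most $3N$ of them. Put

$$m_k=\lceil4\beta^2x_k+b\rceil,\qquad\mathcal D=\{X:|wX|\le\beta\sigma(w)\text{ for all }w\in\mathcal W\}. \tag{5.4}$$

Let $X=\hat Q-m$, and let $\mu=\lambda+AX$ be the rates for the main pool. While $X\in\mathcal D$, (5.3) gives

$$1\le\hat Q_k\le2m_k-1,\qquad|\mu_k-\lambda_k|\le\varepsilon N^{20}\le\lambda_k,\qquad|C_s\mu-1|\le\eta_s/2. \tag{5.5}$$

So no class in the main pool is empty, the rates lie between $0$ and $2\lambda$, and $\hat Q\le2m$ when the cycle ends. The policy is thus well defined. The overflow pool adds at most $\varepsilon/2$ to each speed. This proves the first assertion in (a).

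*Step 3. Cycles are long.* Let $\zeta$ be the length of a cycle, and let $H=\varepsilon^{-2}(N/\theta)^{21}$. We claim that

$$P(\zeta>H)\ge1/2. \tag{5.6}$$

Let $M$ now denote the martingale (2.1) of the main pool, stopped at $\zeta$. With $T(t)=e^{-tRA}$,

$$X(t)=\int_0^tT(t-u)\,dM(u)\qquad\text{for }t\le\zeta .$$

By (5.2), the derivative of $T\Sigma T^T$ is $-T\Gamma T^T$. Hence

$$\sigma(wT(t))^2+\int_0^t\|wT(u)\|^2du=\sigma(w)^2. \tag{5.7}$$

Cover $[0,H]$ by a grid of mesh $\Delta=\varepsilon^{-2}N^{-30}$. Fix a nonzero $w\in\mathcal W$ and a grid point $t$, and write $\sigma=\sigma(w)$. Consider the two martingales

$$\int_0^vwT(t-u)\,dM(u)\quad(0\le v\le t),\qquad w\big(M(t+v)-M(t)\big)\quad(0\le v\le\Delta).$$

Since $\mu\le2\lambda$, the first has predictable quadratic variation at most $2\sigma^2$, by (5.7). For the second it is at most $2\Delta\|w\|^2\le8\sigma^2\Delta/\tau\le2\sigma^2$. By (5.7) and Proposition 2.1(a), the jumps of both are at most $2N^2\sigma/b\le\sigma\sqrt\varepsilon$.

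The Exponential Inequality shows that each reaches $\beta\sigma/3$ in absolute value with probability at most

$$2e^{-\beta^2/54}\le2(N/\theta)^{-54}.$$

There are at most $2(N/\theta)^{51}$ grid points. So with probability at least $1/2$, this happens for no $w$ and no $t$.

By (5.5), the drift of $wX$ before time $\zeta$ satisfies

$$|wR(\mu-\lambda)|\le N^2\|w\|\cdot\varepsilon N^{21}\le2\sigma/\Delta .$$

Suppose that the event just described occurs and that $\zeta\le H$. Comparing with the last grid point at or before $\zeta$, we get

$$|wX(\zeta)|\le(2\beta/3+2)\,\sigma(w)\le\beta\sigma(w)\qquad\text{for every }w\in\mathcal W.$$

This contradicts $X(\zeta)\notin\mathcal D$, and (5.6) follows.

*Step 4. The overflow is small.* Each batch has $B=2|m|$ customers. The time to clear one of them is the absorption time of a Markov chain. Its mean is at most $2N^2/\varepsilon$ from every state, so its second moment is at most $2(2N^2/\varepsilon)^2$. Thus the time $S$ to clear a batch satisfies

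$$ES\le D,\qquad ES^2\le2D^2,\qquad\text{where }D=2BN^2/\varepsilon .$$

Since $b\le B\le KL_\theta N^5/\varepsilon$,

$$8D\le\frac{8BD}{\theta b}\le\frac{KL_\theta^2N^{19}}{\theta\varepsilon^2}\le H. \tag{5.8}$$

The cycles are independent and identically distributed, and all batches have the same composition. The batches therefore form a GI/G/1 queue. By (5.6), its arrival rate is at most $2/H$. Its interarrival times are stochastically larger than a variable that equals $0$ or $4D$ with equal probabilities.

Shortening the interarrival times can only increase the waiting times. So Kingman's Bound shows that the mean wait of a batch is at most $(4D^2+2D^2)/(2D)=3D$. By Little's law and (5.8), the mean population of the overflow pool is at most

$$B\cdot(2/H)\cdot4D\le\theta b .$$

The long-run mean of $Q_k$ is then at most $2m_k+b$, which proves (b).

Each cycle creates at most $3B/2$ dummies. By Proposition 2.1(c), each dummy brings expected work at most $N^2$ to server $s$. The real customers bring work at rate one. Hence the mean nominal speed is at most

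$$1+3BN^2/H=1+3\varepsilon D/(2H)\le1+\theta\varepsilon .$$

This completes the proof of (a). ∎

## 6. Networks with Convex Service Costs

We now let the controller pay for speed, as in [17]. Server $s$ may run at any speed in a closed interval, bounded or not, with left end point zero. It incurs cost at the rate $c_s(C_s\mu)$, where $c_s$ is continuous, convex and increasing. No smoothness is assumed, and $c_s'$ denotes the left derivative. Holding costs play no part in the following result, so they need not enter the definition of $N$.

**Theorem 6.1.** Consider any policy whose long-run mean queue lengths $q_k$ and average service costs $g_s$ exist and are finite. Suppose that $|q|\ge N^{37}$, and let $|q|^{-2}\le\theta\le1$. Then there is an affine policy, using only permitted speeds, under which the following hold for all $k$ and $s$.

(a) The long-run mean of $Q_k$ is at most $K\log N\,\log(N/\theta)\,(q_k+|q|/N^2)$.

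(b) The average cost of server $s$ is at most $g_s+\theta c_s'(1)/|q|$.

The affine policy thus imitates the given one class by class and server by server. Reducing the extra service cost in (b), within the stated range, lengthens the queues only logarithmically.

**Proof.** Put $\varepsilon=1/(N^5|q|)\le N^{-42}$, so that $b=|q|/N^2$. Choose a sequence of times along which the averages of $E(C_s\mu-1)^+$ converge, and call the limits $\eta_s$. The mean speeds tend to one, as in Section 4. So the averages of $E(1-C_s\mu)^+$ have the same limits.

The pair $(q,(\max\{\eta_s,\varepsilon\}))$ satisfies the hypotheses of Proposition 3.2. By (3.2),

$$\max\{\eta_s,\varepsilon\}\ge3/(2N^5|q|)>\varepsilon .$$

Hence $\eta_s>\varepsilon$ for each $s$. In particular, the speed $1$ is interior to the permitted interval, and this interval contains $[1-\eta_s,1+\eta_s]$. Propositions 3.2 and 3.3 now give an affine policy that satisfies (a) and uses only permitted speeds.

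To prove (b), let

$$\varphi(v)=c_s(v)-c_s(1)-c_s'(1)(v-1).$$

This function is convex and nonnegative, and

$$\varphi(v)=\varphi(1+(v-1)^+)+\varphi(1-(1-v)^+).$$

Applying Jensen's inequality to each term under the given policy yields

$$g_s\ge c_s(1)+\varphi(1+\eta_s)+\varphi(1-\eta_s).$$

Since $c_s$ is increasing, the cost of the affine policy is at most the cost of its nominal speed. By Proposition 3.3(a), this averages at most

$$c_s(1)+\theta\varepsilon c_s'(1)+\max\{\varphi(1+\eta_s),\varphi(1-\eta_s)\}\le g_s+\theta c_s'(1)/|q| .$$

This proves (b). ∎

We have not tried to optimize the constants or the exponents $42$ and $37$, and the results should be read as heavy-traffic guarantees. They cover scheduling and the choice of service rates, but not admission or routing decisions. We do not know whether the factor $\log^2N$ can be reduced, or whether it can be made to depend only on the numbers of classes and servers.
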